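# The Limits of Larger Neighborhoods in Fair and Equitable Facility Location

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sternbach and Cohen showed that $k$ representatives of $n$ agents can satisfy a social equity constraint with distance ratio 3, and that 3 is optimal. The ratio is measured against neighborhoods that hold $n/k$ agents and every property value. We ask how far it drops in Euclidean spaces of unrestricted dimension when neighborhoods hold $\lambda n/k$ agents. As the constant $\lambda$ grows, the best guarantee tends to $\sqrt2$ without an equity constraint, to $\sqrt3$ under proportional constraints, and to $\sqrt5$ under arbitrary ones. Our main result is that any fixed improvement on the first two limits requires $\lambda=\Omega(\log n/\log\log n)$, even with at most two property values. This is optimal up to the factor $\log\log n$. Improving on the third limit requires $\lambda=\Omega(n)$. All lower bounds are unconditional.

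## KEYWORDS

Facility Location; Fairness; Equity Constraints; Lower Bounds

## 1 INTRODUCTION

A set of representatives (*reps*) is fair in terms of distance if every agent has a rep not far outside her own neighborhood. It is equitable if each value of a sensitive property receives a prescribed number of seats. Sternbach and Cohen [15] achieve both, with each agent traveling at most three times her neighborhood radius, and they show that this factor cannot be lowered. One may still hope that the obstruction is fragile. Agents are often Euclidean feature vectors, quotas often mirror the population, and neighborhoods can be enlarged. We determine what these three concessions buy.

**Example 1.1.** A city of a million residents forms a panel of 100, and describes each resident by a long vector of survey answers. A neighborhood then consists of 10,000 residents. The city would like to promise everyone a rep at distance roughly her neighborhood radius, and is willing to use neighborhoods of 50,000 residents to do so. No fixed enlargement of this kind supports the promise in all cities. As the enlargement grows, the factor that can be promised tends to about 1.41 with no quotas, 1.73 with proportional quotas, and 2.24 with arbitrary quotas. ◻

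Jung, Kannan and Lutz [7] introduced fair facility location without quotas. They proved a tight ratio of 2 in general metrics and a lower bound of $\sqrt2$ in the plane. Their lower bounds, like that of [15], concern neighborhoods of $n/k$ agents. Judging a committee as if it had fewer seats is the relaxation that Kalayci, Kempe and Kher [8] use for a different notion of representation. Ebadian and Micha [4] combine metric representation with equal selection probabilities.

Our problem is also close to geometric covering. Euclidean $k$-supplier is hard to approximate within less than $\sqrt7$ [5]. It has a $(1+\sqrt3)$-approximation, even with unequal radii, but its matroid version remains hard below 3 [9, 11]. Those algorithms bound how many well-separated balls can share a point, and so do ours. Fair $\varepsilon$-nets [3, 16] hit all populous ranges while respecting group proportions. Logarithmic lower bounds for $\varepsilon$-nets are known [12], but they concern hitting the range itself, which corresponds to ratio 1. Our nearly logarithmic bound survives expanding every ball by any fixed factor below $\sqrt3$.

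## 2 CONTRIBUTIONS

Let $P$ be a set of $n$ agents in a Euclidean space. As in [7], agents may share a location. Each agent has a property value, and $P_c$ is the set of agents with value $c$. An *equity constraint* $\mathcal E$ gives $\mathcal E(c)\le |P_c|$ seats to each value $c$. Let $k$ be the total number of seats, and $m$ the number of values that have a seat. A set $S\subseteq P$ is *equitable* if $|S\cap P_c|=\mathcal E(c)$ for all $c$.

We call $\mathcal E$ *proportional* if $\mathcal E(c)=k|P_c|/n$ for all $c$, and *nearly proportional* if $\mathcal E(c)\ge k|P_c|/(2n)$ for all $c$. If all agents have the same value, the constraint only says that $|S|=k$.

For $\lambda\ge1$, let $NR^\lambda_{f,\mathcal E}(x)$ be the least radius at which the closed ball around $x$ contains at least $\min\{n,\lambda n/k\}$ agents and at least $f$ values that have seats. Let $\alpha^*_{f,\mathcal E}(P,\lambda)$ be the least $\alpha$ for which some equitable $S$ satisfies
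$$d(x,S)\le\alpha\cdot NR^\lambda_{f,\mathcal E}(x)\qquad\text{for all }x\in P.$$

For $\lambda=1$ these are the definitions of [15], where the worst case of $\alpha^*_{m,\mathcal E}(P,1)$ over all metrics is shown to be 3. Increasing $f$ or $\lambda$ can only decrease $\alpha^*$. Thus lower bounds are strongest for $f=m$, and upper bounds for $f=0$.

**Theorem 2.1.** *There is an absolute constant $\gamma>0$ such that, for every $0<\varepsilon\le1$, there are arbitrarily large $n$ for which the following Euclidean instances exist, with $\lambda=\gamma\varepsilon^3\log n/\log\log n$:*

1. *an instance with one value and $\alpha^*_{1,\mathcal E}(P,\lambda)\ge\sqrt{2-\varepsilon}$;*
2. *an instance with two values, a proportional constraint, and $\alpha^*_{2,\mathcal E}(P,\lambda)\ge\sqrt{3-\varepsilon}$.*

*For constraints that need not be proportional:*

3. *for every integer $\lambda\ge1$, some Euclidean instance with two values has $\alpha^*_{2,\mathcal E}(P,\lambda)\ge\sqrt{5+4/\lambda}$;*
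4. *for arbitrarily large $n$, some Euclidean instance with two values has $\alpha^*_{2,\mathcal E}(P,n/32)>\sqrt5$.*

None of the three constants can be raised, and the order of $\lambda$ in Items 1 and 2 is nearly optimal.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for every Euclidean instance and every $0<\varepsilon\le1$:*

1. *if there is one value and $\lambda\ge C\varepsilon^{-4}$, then $\alpha^*_{0,\mathcal E}(P,\lambda)\le\sqrt{2+\varepsilon}$;*
2. *if $\mathcal E$ is nearly proportional and $\lambda\ge C\varepsilon^{-4}\log(2/\varepsilon)$, then $\alpha^*_{0,\mathcal E}(P,\lambda)\le\sqrt{3+\varepsilon}$;*
3. *for any $\mathcal E$, if $\lambda\ge C\varepsilon^{-4}$, then $\alpha^*_{m,\mathcal E}(P,\lambda)\le\sqrt{5+\varepsilon}$;*
4. *if $\mathcal E$ is nearly proportional and $\lambda\ge4\ln n$, then $\alpha^*_{0,\mathcal E}(P,\lambda)\le1$.*

Items 1 and 4 of Theorem 2.2 are routine packing and sampling bounds, included for comparison. Together, the theorems exhibit a long plateau. Under proportional constraints, the worst-case ratio is $\sqrt3+o(1)$ whenever $\lambda\to\infty$ and $\lambda=o(\log n/\log\log n)$, along a suitable infinite sequence of population sizes. By $\lambda=4\ln n$ it is at most 1.

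### 2.1 Lower Bounds

We place agents of a minority value at the edges of a hypergraph, and agents of a majority value at some of its vertices. The hypergraph must be hard to hit, and it must embed so that each edge is far from every vertex that it does not contain.

Call a hypergraph an *$(R,D)$-system* if:

- its vertices form $R$ parts $V_1,\dots,V_R$ of a common size $N$;
- each edge has exactly one vertex in each part;
- each vertex lies in exactly $D$ edges;
- two distinct edges share at most one vertex.

Such a system has $ND$ edges, and $N\ge D$ when $R\ge2$. A single part hits every edge using only $N$ vertices. We first show that keeping a random half of the vertices destroys all such cheap solutions. The proof adapts the container argument of Saxton and Thomason [14] to labelings with three values.

**Lemma 2.3.** *Let $R$ be sufficiently large and $D\ge R^{15R}$. Every $(R,D)$-system has a vertex set $U$ with the following property. For each $T\subseteq U$ with $|T|<RN/20$, more than $RN$ edges have at least $R/2$ vertices in $U$ and no vertex in $T$.*

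*Proof.* We label vertices by $-\infty$, $0$ or $1$. An edge is *heavy* if its labels sum to at least $R/2$.

*Choosing $U$.* Take an index $j$, a number $\sigma\in\{0,1\}$, and a labeled set $W$ of vertices outside $V_j$. Let $\Gamma(j,\sigma,W)$ be the set of $v\in V_j$ that lie in an edge whose other $R-1$ vertices belong to $W$ and have label sum at least $R/2-\sigma$. Call a set *simple* if it has the form $\Gamma(j,\sigma,W)\setminus X$ with $|W|,|X|\le N/R^5$.

The number of simple sets is at most
$$2R\,(3eR^6)^{2N/R^5}=\exp\big(O(N\log R/R^5)\big).$$
Put each vertex in $U$ independently with probability $1/2$. By Hoeffding's inequality, a fixed simple set $Z$ violates
$$\big|\,|Z\cap U|-|Z|/2\,\big|\le N/R^2\tag{1}$$
with probability at most $2\exp(-2N/R^4)$. For large $R$ we can therefore fix $U$ so that (1) holds for all simple sets.

*Relabeling.* Let $T\subseteq U$. Let $\varphi$ be the labeling that is $-\infty$ on $T$, $1$ on $U\setminus T$, and $0$ elsewhere. Suppose that at most $RN$ edges are heavy under $\varphi$. We must show that $|T|\ge RN/20$.

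Put $\theta=R^{-7}$. Starting from $\varphi$, we relabel $V_j$ for $j=R,R-1,\dots,1$. We maintain that at most $\theta^jND/2$ edges are heavy just before step $j$. This holds initially because $\theta^RD\ge R^{8R}$.

At step $j$, let $\mu=\theta^{j-1}D/2$. Give each $v\in V_j$ the largest label for which at most $\mu$ edges through $v$ are heavy. The label $-\infty$ always qualifies. Afterwards at most $N\mu$ edges are heavy, as required. For $\sigma\in\{0,1\}$, let $K_{j,\sigma}$ be the set of vertices of $V_j$ whose new label is less than $\sigma$.

*Claim.* For each $j$ and $\sigma$ there is a simple set $Z\subseteq V_j$ on which $\varphi<\sigma$, with
$$|Z|\ge |K_{j,\sigma}|/2-2N/R^2.$$

To prove this, put each vertex outside $V_j$ in $W$ independently with probability $\pi=\mu^{-1/(R-1)}$, with the label it carries at step $j$. Since $\mu\ge R^{8R}$, we have $\pi\le R^{-8}$ and $\mathbb E|W|\le\theta N$. Let $\Gamma=\Gamma(j,\sigma,W)$ and $X=\{v\in\Gamma:\varphi(v)\ge\sigma\}$.

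Each vertex of $X$ lies in an edge that was heavy before step $j$ and whose other vertices are all in $W$. Hence
$$\mathbb E|X|\le(\theta^jND/2)/\mu=\theta N.$$

Each $v\in K_{j,\sigma}$ lies in more than $\mu$ edges whose other labels sum to at least $R/2-\sigma$. These edges are disjoint apart from $v$. So $v\in\Gamma$ with probability at least $1-(1-1/\mu)^\mu\ge1/2$. It follows that
$$\mathbb E\big[\,|\Gamma|-R^5(|W|+|X|)\,\big]\ge|K_{j,\sigma}|/2-2N/R^2.$$
If the right side is not positive, take $Z=\emptyset$. Otherwise fix an outcome that reaches the expectation. Since $|\Gamma|\le N$, it has $|W|+|X|\le N/R^5$, and $Z=\Gamma\setminus X$ proves the claim.

*Counting.* For $\sigma=0$ we have $Z\subseteq T\subseteq U$, so (1) gives $|Z|\le2N/R^2$. For $\sigma=1$ we have $Z\cap U\subseteq T$. The claim and (1) therefore give
$$|K_{j,0}|\le 8N/R^2,\qquad |T\cap V_j|\ge|K_{j,1}|/4-2N/R^2.$$

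Under the final labeling, at least $ND/2$ edges are not heavy. At most $8ND/R$ edges contain a label $-\infty$. Every other non-heavy edge has more than $R/2$ vertices labeled $0$, and these lie in the sets $K_{j,1}$. Counting incidences,
$$D\sum_j|K_{j,1}|\ge\Big(\frac12-\frac8R\Big)ND\cdot\frac R2 .$$
Thus $|T|\ge(R/16-1-2/R)N\ge RN/20$. ◻

Next we embed a system. The gap of 1 versus 3 in squared distance is the one used in Johnson coverage reductions [2]. A grid of side $D$ with its axis-parallel lines has this gap, but it has $D^R$ edges, which would give only $\lambda\approx\sqrt{\log n/\log\log n}$. In the spirit of the short code [1], we replace the grid by an algebraic code. Ours has only $D^{O(1)}$ words for fixed accuracy.

**Lemma 2.4.** *Let $q\ge4$ be a power of two, let $s\ge q^4$ be a power of $q$, and put $h=s/q^2$ and $D=s^h$. For every $2\le R\le s$ there is an $(R,D)$-system with at most $s^{qs}$ edges, and with $N$ a power of two, whose vertices and edges can be mapped to 0/1 vectors so that the squared distance is:*

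- *exactly $s$ between an edge and each of its vertices;*
- *at least $(3-4/q)s$ between an edge and any other vertex;*
- *at least $(2-4/q)s$ between two distinct edges.*

*Proof.* Consider the fields $\mathbb F_q\subset\mathbb F_s$ and the set of *positions* $\Omega=\mathbb F_s\times\mathbb F_q$. For a word $w:\Omega\to\mathbb F_s$, define the moments
$$M_i(a)=\sum_{z\in\mathbb F_q}z^i\,w(a,z),\qquad 0\le i\le q-1,$$
with $0^0=1$. Let $\mathcal W$ be the linear space of words for which each $M_i$ is given by a polynomial of degree less than $is/q+h$.

The trace $\mathrm{Tr}(y)=y+y^q+\dots+y^{s/q}$ is an $\mathbb F_q$-linear map from $\mathbb F_s$ onto $\mathbb F_q$. For $u\in\mathbb F_s$, put
$$G_u=\{(a,\mathrm{Tr}(ua)):a\in\mathbb F_s\},$$
and let $H_u$ be the subspace of words in $\mathcal W$ that vanish outside $G_u$.

A word of $H_u$ is determined by $M_0$. Every polynomial $M_0$ of degree less than $h$ occurs, because $M_i(a)=M_0(a)\mathrm{Tr}(ua)^i$ then has an allowed degree. So $|H_u|=D$, and a nonzero word of $H_u$ has more than $s-h$ nonzero entries. For $u\ne u'$ we have $|G_u\cap G_{u'}|=s/q<s-h$, and hence $H_u\cap H_{u'}=\{0\}$.

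*Claim.* Every $w\in\mathcal W\setminus H_u$ has at least $(1-2/q)s$ nonzero entries outside $G_u$.

For $1\le i\le q-1$, consider the centered moments
$$\widetilde M_i(a)=\sum_{z\in\mathbb F_q}\big(z-\mathrm{Tr}(ua)\big)^i\,w(a,z).$$
They depend only on entries outside $G_u$. By the binomial theorem, $\widetilde M_i$ is given by a polynomial of degree less than $is/q+h$.

Suppose that the column $w(a,\cdot)$ has exactly $l\ge1$ nonzero entries outside $G_u$. The corresponding elements $z-\mathrm{Tr}(ua)$ are distinct and nonzero. By the Vandermonde determinant, one of $\widetilde M_1(a),\dots,\widetilde M_l(a)$ is nonzero.

Since $w\notin H_u$, there is therefore a least $i$ for which $\widetilde M_i$ is not the zero function. It is nonzero at more than $s-is/q-h$ elements $a$. By the minimality of $i$, each of these columns has at least $i$ nonzero entries outside $G_u$. The total is at least
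$$s\cdot i\,(1-i/q-1/q^2).$$
This is concave in $i$. It equals $s(1-1/q-1/q^2)$ at $i=1$ and $s(1-1/q)^2$ at $i=q-1$. Both values are at least $(1-2/q)s$, which proves the claim. Together with the bound for words of $H_u$, it also shows that every nonzero word of $\mathcal W$ has at least $(1-2/q)s$ nonzero entries.

Now choose $R$ distinct elements $u$. The vertices of part $u$ are the cosets of $H_u$ in $\mathcal W$. Each word $x\in\mathcal W$ gives the edge consisting of its $R$ cosets. The properties of the subspaces $H_u$ show that this is an $(R,D)$-system of the stated size.

Use coordinates indexed by $\Omega\times\mathbb F_s$. Map the edge $x$ to the indicator vector of $\{(\omega,x(\omega)):\omega\in\Omega\}$. Map the vertex $x+H_u$ to the indicator vector of $\{(\omega,x(\omega)):\omega\notin G_u\}$, which does not depend on the choice of $x$ in the coset.

The squared distance from the edge $x'$ to the vertex $x+H_u$ is
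$$s+2\,\big|\{\omega\notin G_u:x(\omega)\ne x'(\omega)\}\big|.$$
The squared distance between two edges is twice the number of positions where they differ. Applying the weight bounds to $x-x'$ completes the proof. ◻

*Proof of Theorem 2.1, Items 1 and 2.* Choose a power of two $q$ with $4/\varepsilon\le q<8/\varepsilon$, and a sufficiently large power $s$ of $q$. Apply Lemma 2.4 with $R=\lfloor h/15\rfloor$. Then $D=s^h\ge R^{15R}$, so Lemma 2.3 provides a set $U$. Let $M=ND$ be the number of edges.

Take two copies of the embedding, far apart. In each copy, place one red agent at every edge and $M/64$ blue agents at every vertex of $U$. Add further blue agents at vertices of $U$ until there are exactly $2M\cdot RN/64$ blue agents in total. Set
$$\mathcal E(\text{red})=1,\qquad\mathcal E(\text{blue})=RN/64 .$$
This constraint is proportional, with $n/k=2M$ and $k<RN/20$.

Call a red agent *dense* if her edge has at least $R/2$ vertices in $U$. Her ball of radius $\sqrt s$ contains both values and at least $RM/128$ agents. Her neighborhood radius is thus at most $\sqrt s$ for all $\lambda\le R/256$.

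Let $S$ be any set of $k$ agents. In either copy, apply Lemma 2.3 to the set $T$ of vertices that hold a rep. More than $RN\ge k$ dense agents have no rep at any of their vertices, so one of them, $x$, is not a rep herself. Her squared distance is at least $(2-\varepsilon)s$ to every red rep and at least $(3-\varepsilon)s$ to every blue rep.

Giving all agents the same value yields Item 1. If $S$ is equitable, one copy has no red rep, and choosing $x$ in that copy yields Item 2.

Finally, $D\le n\le2M^2$. With logarithms to base 2, this gives $\sqrt s\le\log n\le1+2qs\log s$. Hence $\log s\le2\log\log n$, and
$$R/256=\Omega(s/q^2)=\Omega\big(\varepsilon^3\log n/\log\log n\big).\qquad◻$$

For fixed $\varepsilon$, these instances have dimension $O(\log^2n)$. Read under the $\ell_1$ metric, the same 0/1 vectors give ratios $2-\varepsilon$ and $3-\varepsilon$. So in general metrics, the ratio 3 of [15] survives both proportional quotas and nearly logarithmic $\lambda$.

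*Proof of Theorem 2.1, Items 3 and 4.* We use a star with $t$ legs. For $t=3$ it is the configuration behind the bound $\sqrt7$ of [5]. Let $y_1,\dots,y_t$ be unit vectors with pairwise inner products $-1/(t-1)$. Place $a$ red agents at the origin, one red agent at each $y_i$, and one blue agent at each $2y_i$. Take $g\ge2$ distant copies. Give one seat to red and $t(g-1)-1$ seats to blue.

The unit ball around $y_i$ contains both values and more than $a$ agents. The neighborhood radius of $y_i$ is therefore at most 1 whenever
$$\lambda\le\frac{ak}{n}=t\cdot\frac{g-1}{g}\cdot\frac{a}{a+2t}.\tag{2}$$

At least $g-1$ copies have no red rep, and in one of them some blue agent $2y_i$ is not a rep. The agent at $y_i$ then has squared distance at least $\|y_i-2y_j\|^2=5+4/(t-1)$, for $j\neq i$, from every rep.

For Item 3, take $t=\lambda+1$, with $g$ and $a$ large enough for (2). For Item 4, take $t\ge4$, $g=2$ and $a=2t$. Then $n=8t$, and (2) allows $\lambda=t/4=n/32$. ◻

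### 2.2 Upper Bounds

Throughout this subsection $0<\varepsilon\le1/4$. We obtain squared ratios $2+10\varepsilon$, $3+19\varepsilon$ and $5+10\varepsilon$, and Theorem 2.2 follows by rescaling $\varepsilon$. We may assume $\lambda<k$, since otherwise every neighborhood contains all agents. Write $r_x$ for the relevant neighborhood radius of $x$. All three constants come from the following lemma.

**Lemma 2.5.** *There is an integer $\Delta=O(\varepsilon^{-4})$ with the following property. Let $1\le\beta\le2$ and $0\le r_1\le\dots\le r_\Delta$. Suppose that points $p,y_i,c_i$ satisfy $\|y_i-p\|\le r_i$ and $\|c_i-p\|\le\beta r_i$ for all $i$. Then for some $i<j$,*
$$\|c_i-y_j\|^2-\|c_i-y_i\|^2\le(2\beta+10\varepsilon)\,r_j^2 .$$

*Proof.* Put $t=\lceil9/\varepsilon^2\rceil$ and $\Delta=t\lceil4/\varepsilon\rceil\lceil25/\varepsilon\rceil$. Take $p$ as the origin. If $r_\Delta\ge5r_1$, then $\|c_1-y_\Delta\|^2\le(1.4\,r_\Delta)^2\le2r_\Delta^2$, and we are done.

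Otherwise scale so that $r_1=1$. Then $r_i\in[1,5)$ and $\|y_i\|^2\in[0,25)$. By the pigeonhole principle, there are $t$ indices on which each of these two quantities varies by at most $\varepsilon$. Renumber them $1,\dots,t$, keeping their order.

Let $z_i$ be the mean of $y_{i+1},\dots,y_t$. Adding the points one at a time in reverse order gives the standard identity
$$\sum_{i=1}^{t-1}\frac{t-i}{t-i+1}\,\|y_i-z_i\|^2=\sum_{i=1}^t\|y_i-z_0\|^2\le t\,r_t^2 .$$
The coefficients on the left sum to at least $t-2\sqrt t\ge t/(1+\varepsilon)^2$. So some $i<t$ satisfies
$$\|y_i-z_i\|\le(1+\varepsilon)r_t\le(1+\varepsilon)^2r_i.$$
For this $i$, the average of $\|c_i-y_j\|^2-\|c_i-y_i\|^2$ over $j>i$ is at most
$$\varepsilon+2\langle c_i,y_i-z_i\rangle\le\varepsilon+2\beta(1+\varepsilon)^2r_i^2\le(2\beta+10\varepsilon)r_i^2.$$
Some $j>i$ does at least as well as the average, and $r_i\le r_j$. ◻

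*Proof of Theorem 2.2, Items 1 and 3.* Let $\lambda\ge\Delta$. Put $\alpha^2=2+10\varepsilon$ for Item 1 and $\alpha^2=5+10\varepsilon$ for Item 3. As in [7], scan the agents by nondecreasing radius. If $x$ has no rep within $\alpha r_x$, add $x$ to a list $Y$ and appoint a rep $c_x$. For Item 1, take $c_x=x$. For Item 3, take any agent within $r_x$ of $x$ whose value has an unfilled seat.

No agent lies in the neighborhoods of $\Delta$ members of $Y$. Otherwise Lemma 2.5, with $\beta=1$ or $\beta=2$ respectively, would place the rep of an earlier member within $\alpha r_y$ of a later member $y$. This argument does not use the rep of the last member, so it applies as soon as $x$ joins $Y$.

Thus $|Y|\cdot\lambda n/k\le\Delta n$, so $|Y|\le k$ and a seat is unfilled whenever one is needed. For Item 3, the neighborhood of $x$ contains every value that has a seat and contains no rep, so $c_x$ exists. After the scan, fill the remaining seats arbitrarily. ◻

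For proportional constraints, the role of $c_x$ is played by a centroid. To keep $\beta$ close to 1, we first trim each neighborhood.

**Lemma 2.6.** *Every nonempty set $B$ of agents in a ball of radius $r$ has a subset $Q$ with $|Q|\ge\varepsilon|B|/2$ whose members all lie within $(1+\varepsilon/2)r$ of the centroid $c(Q)$.*

*Proof.* Assume $r>0$, and let
$$\Phi(Q)=\sum_{p\in Q}\big((1+\varepsilon)r^2-\|p-c(Q)\|^2\big).$$
The centroid minimizes the sum of squared distances, so $\Phi(B)\ge\varepsilon r^2|B|$. For the same reason, deleting an agent whose term is negative and recomputing the centroid cannot decrease $\Phi$. Repeat until no term is negative. Then all distances to the centroid are at most $\sqrt{1+\varepsilon}\,r$, and $(1+\varepsilon)r^2|Q|\ge\Phi(Q)\ge\varepsilon r^2|B|$. ◻

Now let $\mathcal E$ be nearly proportional, and choose $\ell$ with $2n/k\le2^\ell<4n/k$. Split each $P_c$ into $\mathcal E(c)$ nonempty *groups* of size at most $2^\ell$. Choosing one agent from each group gives an equitable set.

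The next lemma makes this choice while approximately preserving many centroids. It uses repeated halving, as in discrepancy constructions of fair nets [3], and applies the local lemma in each round, as in [6]. We need two published facts.

- For vectors $v_i$ and independent uniform signs $\xi_i$, we have $\Pr\big[\|\sum\xi_iv_i\|\ge\tau\big]\le2\exp\big(-\tau^2/(2\sum\|v_i\|^2)\big)$ [13].
- Suppose that events determined by independent coins each have probability at most $\pi$, and each shares coins with at most $\delta-1$ others. If $e\pi\delta\le1$, then some outcome avoids all the events. This is the Lovász local lemma; see [10].

**Lemma 2.7.** *Let $b=\lceil\lambda n/k\rceil$. Let $Q_y$, $y\in Y$, be sets of agents with $\varepsilon b/2\le|Q_y|\le b$, diameter at most $2r_y$, and centroid $c_y$. Suppose that each agent lies in at most $\Delta$ of them, and that $\lambda\ge C'\varepsilon^{-4}\log(\Delta/\varepsilon)$ for a sufficiently large constant $C'$. Then some equitable set contains, for each $y$, a nonempty subset of $Q_y$ whose centroid is within $\varepsilon r_y$ of $c_y$.*

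*Proof.* Pad each group with dummies to size $2^\ell$. In rounds $i=0,\dots,\ell-1$, pair up the survivors of each group and keep one from each pair.

For $p\in Q_y$ let $\psi_y(p)=\big(1,(p-c_y)/(2r_y)\big)$, reading $0/0$ as $0$. Let $\psi_y=0$ elsewhere. Let $A_{y,i}$ be the sum of $\psi_y$ over the survivors before round $i$, so that $A_{y,0}=(|Q_y|,0)$.

Put $b_i=b/2^i$ and $\tau_i=\sqrt{8b_i\ln(24b_i\Delta)}$. For $i<\ell$, the numbers $b_i$ form a geometric sequence and exceed $\lambda/2$. Therefore
$$\sum_{i<\ell}2^i\tau_i=O\Big(b\sqrt{\log(\lambda\Delta)/\lambda}\Big)\le\varepsilon^2b/8.\tag{3}$$

We show that each round can be carried out so that $\|2A_{y,i+1}-A_{y,i}\|\le\tau_i$ for all $y$. If the earlier rounds satisfy this, then (3), applied to the first coordinate, shows that $Q_y$ has at most $2b_i$ survivors.

Toss a fair coin for each pair. The vector $2A_{y,i+1}-A_{y,i}$ is a randomly signed sum of at most $2b_i$ nonzero vectors $\psi_y(p)-\psi_y(p')$, each of squared norm at most 2. Its norm exceeds $\tau_i$ with probability at most $1/(12b_i\Delta)$. Each coin affects at most $2\Delta$ such events. The local lemma with $\delta=4b_i\Delta$ gives the required outcome.

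After the last round, (3) gives $\|2^\ell A_{y,\ell}-(|Q_y|,0)\|\le\varepsilon^2b/8$. So the first coordinate of $2^\ell A_{y,\ell}$ is at least $\varepsilon b/4$, and the remaining part has norm at most $\varepsilon^2b/8$. Hence $Q_y$ has survivors, and their centroid is within $2r_y\cdot\varepsilon/2$ of $c_y$. Finally, replace each surviving dummy by any agent of its group. ◻

*Proof of Theorem 2.2, Item 2.* For each agent $x$, apply Lemma 2.6 to her $b$ nearest agents, obtaining $Q_x$ with centroid $c_x$. Scan the agents by nondecreasing radius. Add $x$ to $Y$ unless some $y$ already in $Y$ satisfies
$$\|c_y-x\|^2-\|c_y-y\|^2\le(2+11\varepsilon)r_x^2.\tag{4}$$
By Lemma 2.5 with $\beta=1+\varepsilon/2$, no agent lies in $\Delta$ of the sets $Q_y$, $y\in Y$. Let $S$ be the equitable set given by Lemma 2.7. Each $y\in Y$ has a rep within $r_y$.

For $x\notin Y$, take $y$ as in (4). Since $\|c_y-y\|\le r_y\le r_x$, inequality (4) gives $\|x-y\|\le4r_x$. The function $F(p)=\|p-x\|^2-\|p-y\|^2$ is affine, with gradient of norm at most $8r_x$. Its average over the reps that Lemma 2.7 provides in $Q_y$ is thus at most $F(c_y)+8\varepsilon r_x^2$. One of these reps, $p$, satisfies
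$$\|p-x\|^2=F(p)+\|p-y\|^2\le(3+19\varepsilon)r_x^2.\qquad◻$$

*Proof of Theorem 2.2, Item 4.* Choose one agent uniformly and independently from each group. A set of at least $\lambda n/k$ agents contains no chosen agent with probability at most $\exp(-\lambda n/(k2^\ell))<e^{-\lambda/4}\le1/n$. A union bound over the $n$ neighborhoods completes the proof. ◻

## 3 CONCLUSION

In Euclidean spaces of unrestricted dimension, enlarging neighborhoods by a constant factor brings the ratio 3 of Sternbach and Cohen arbitrarily close to $\sqrt5$, and no further. The limit is $\sqrt3$ for proportional quotas and $\sqrt2$ without quotas. Equity therefore has a cost that no constant enlargement removes. Passing either of the last two limits requires neighborhoods almost as large as those at which a random committee can already achieve ratio 1.

Two questions remain open. One is whether the factor $\log\log n$ in Theorem 2.1 can be removed. The other is whether $\sqrt{5+4/\lambda}$ is the exact Euclidean ratio for arbitrary constraints at every integer $\lambda$, as it is at $\lambda=1$.
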